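# The Linear Dimension of Hyperbolic and Hierarchical Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy fits into the hyperbolic plane, while an exact linear representation of it spends one dimension on each independent concept. Park, Choe, Jiang and Veitch (2025) asked whether language models could have more efficient representations in hyperbolic space. We answer this question for output layers that score tokens by hyperbolic distance. At fixed curvature and temperature, every such layer on $V$ tokens is matched to within $\varepsilon$ nats by an ordinary softmax of dimension $O(\log^2V/\varepsilon)$ as $V\to\infty$, whatever its own dimension, radius and biases. This order is optimal, and at suitable curvature it is attained in the hyperbolic plane. The lower bound comes from an inequality that holds for every softmax layer, without assumptions on norms. The same law governs linear hierarchies: representing all ways of boosting $s$ concepts takes dimension $\Theta(s\log^2V/\varepsilon)$ at any depth, and a random projection of hierarchically orthogonal vectors attains this order.

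## 1 Introduction

There are two established ways to place a hierarchy in a representation space. Hyperbolic embeddings use negative curvature, and need very few dimensions (Sarkar, 2011; Nickel and Kiela, 2017). Park et al. (2025) found that the output layers of language models use a flat arrangement, in which each concept is a vector and the step from parent to child is orthogonal to the parent. They left open whether a hyperbolic model could be more efficient.

The exact theories suggest a very large gap. Exact linear representations of all the nodes of a tree with $V$ leaves need $V-1$ dimensions, against two for the hyperbolic plane. Language models, however, are judged by cross-entropy. The relevant question is how many linear dimensions it takes to match the *loss* of a hyperbolic model.

Standard tools do not settle this. The error of a direct random projection grows with the radius of the embedding, which is unbounded. Rank and Welch-type lower bounds need two-sided control of the logits, whereas cross-entropy tolerates rare, very negative errors. We overcome both obstacles and prove the following.

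1. Every hyperbolic distance head is matched by a linear head of dimension $O(\log^2V/\varepsilon)$ at fixed curvature and temperature. A second bound covers the case where these are also learned (Theorem 2).
2. The order $\log^2V/\varepsilon$ is necessary, even for hyperbolic heads of constant dimension (Theorem 4). The reason is general: a $d$-dimensional softmax that keeps unlikely tokens near their base rates gains only $O(\sqrt d)$ nats over the unigram model (Theorem 3).
3. Hierarchical orthogonality, with squared magnitudes equal to information content, is a dimension-optimal code for hierarchical concepts (Theorem 6).

## 2 Preliminaries

### 2.1 Heads and Loss

Let $\mathcal Y$ be a vocabulary of $V\ge3$ tokens and $\mathcal X$ a finite set of contexts. No bound depends on $|\mathcal X|$. Logarithms are natural, $\varepsilon\in(0,1]$, and $c,C$ are positive absolute constants unless indicated otherwise.

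A *head* $P$ assigns a positive distribution $P_x$ on $\mathcal Y$ to each context. A *linear head of dimension $d$* has the form
$$Q_x(y)\propto\exp\big(\lambda(x)^\top\gamma(y)\big),\qquad \lambda(x),\gamma(y)\in\mathbb R^d .$$
Equivalently, it has a logit matrix of rank at most $d$.

Given data $(X,Y)$, the loss of a head is $\mathcal L(P)=\mathbb E[-\log P_X(Y)]$. The *linear dimension* $d_\varepsilon(P)$ is the least dimension of a linear head $Q$ with $\mathcal L(Q)\le\mathcal L(P)+\varepsilon$. The data are *generated by $P$* if $Y\sim P_X$ given $X$. In that case $\mathcal L(Q)-\mathcal L(P)=\mathbb E\,\mathrm{KL}(P_X\|Q_X)$.

Call $H\ge\max\{2,\log V\}$ a *loss scale* if
$$\mathbb E\big[P_X(Y)^{-2/H}\big]\le e^2. \tag{1}$$
For data generated by $P$, the value $H=\max\{2,\log V\}$ qualifies, because $\sum_yP_x(y)^{1-2/H}\le V^{2/H}$. On an arbitrary corpus, (1) holds whenever no token costs the head more than $H$ nats.

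### 2.2 Hierarchical Concepts

A hierarchy is a rooted tree whose leaves are the tokens. Each node $w$ is an attribute, and $\mathcal Y(w)$ is the set of tokens below it. We write $w\wedge v$ for the lowest common ancestor.

By the magnitude theorem of Park et al. (2025), adding an exact representation of $w$ to a context multiplies the odds of $\mathcal Y(w)$ and changes nothing else. Applying $s$ such vectors to a positive base distribution $\pi$ gives
$$P_x(y)\propto\pi(y)\exp\Big(\sum_{i=1}^s\alpha_i\mathbf 1\{y\in\mathcal Y(w_i)\}\Big),\qquad\alpha_i\ge0. \tag{2}$$
We call $P$ an *$s$-concept head* if every $P_x$ has this form. The $w_i$ and $\alpha_i$ may depend on $x$.

### 2.3 Hyperbolic Heads

A *hyperbolic head* places contexts and tokens in the $k$-dimensional hyperbolic space $\mathbb H^k$ of curvature $-1$ and sets
$$P_x(y)\propto\exp\big(b_y-\beta\,\mathrm{dist}(x,y)\big). \tag{3}$$
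Changing the curvature only rescales $\beta>0$, so $\beta$ accounts for both curvature and temperature. The softmax of Nickel and Kiela (2017) has $\beta=1$.

A *tree head* is (3) with the path metric of an arbitrary weighted tree. For example, summing the concept vectors of all ancestors of a node, with fixed nonnegative strengths, produces a tree head.

## 3 Linear Representations of Hyperbolic Heads

We first put both kinds of head in a common form. A *power-law head with exponent $\beta$* is
$$P_x(y)\propto e^{b_y}\,\|p_x-q_y\|^{-2\beta},$$
where $p_x\ne q_y$ lie in a Euclidean space of any dimension.

**Proposition 1 (Hyperbolic Heads Are Power Laws).** *The hyperbolic head (3) is a power-law head with exponent $\beta$. A tree head is a power-law head with any prescribed positive exponent.*

Appendix A contains the proofs of this and all later results.

**Theorem 2 (Linearization).** *Let $H$ be a loss scale of $P$ on the data.*

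*(a) If $P$ is a power-law head with exponent $\beta$, and in particular if it is a hyperbolic head of any dimension, then*
$$d_\varepsilon(P)\le \frac{C H_\beta^2}{\varepsilon},\qquad H_\beta=H+2\beta+\beta\log\log(e+\beta/\varepsilon).$$
*For a tree head, $d_\varepsilon(P)\le CH^2/\varepsilon$.*

*(b) If $P$ is a hyperbolic head on $\mathbb H^k$, then also*
$$d_\varepsilon(P)\le C\,k\log(2+\beta)\log(H/\varepsilon)+C(H/\varepsilon)^5 .$$

Neither bound involves the radius, the biases, or the depth of the tree. Some dependence on $\beta$ or $k$ is unavoidable. If the tokens sit at distance one from a base point in orthogonal directions, then moving the context from that point by $\lambda/\beta$ produces the arbitrary logit vector $\lambda$ as $\beta\to\infty$.

The main step in (a) is a random matrix of rank six whose mean is $-\log P_x(y)$, up to an additive constant and a negligible bias. Its fluctuation at $(x,y)$ has order $H_\beta P_x(y)^{-1/H_\beta}$. The noise therefore depends only on how improbable a token is, and not on how far away it lies. We average copies of this matrix, and subtract an estimate of the variance so that improbable tokens cannot become likely by chance.

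## 4 Limits of Linear Heads

### 4.1 A Bottleneck for Every Softmax

The lower bound rests on an inequality that involves no hierarchy.

**Theorem 3 (Square-Root Bottleneck).** *Let $(X,Y)$ be any data with token marginal $\pi$. Let $Q_x(y)\propto\exp(\lambda(x)^\top\gamma(y)+b_y)$ with $\lambda(x),\gamma(y)\in\mathbb R^d$, and put*
$$G=\mathbb E\log\frac{Q_X(Y)}{\pi(Y)},\qquad L=\mathbb E\,\mathrm{KL}(\pi\,\|\,Q_X).$$
*Then*
$$G\le\sqrt{5dL}+L/3 .$$

Here $G$ is the loss saved relative to the unigram model, and $L$ is the extra loss on tokens drawn without regard to context. If $Q_x\ge\pi/2$ for all $x$, then $L\le\log2$. Such a head needs dimension of order $\log^2V$ to gain order $\log V$ nats. Smaller heads can still single out any token, but only by strongly suppressing the others.

### 4.2 The Advantage of Hyperbolic Space

A hyperbolic head can make one token likely while leaving the rest near their base rates, by moving the context toward the boundary. Theorem 3 shows that this is expensive for a linear head.

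**Theorem 4 (Hard Hyperbolic Heads).** *Let $k>2\beta+1$. There is $c_{k,\beta}>0$ with the following property. For every $\varepsilon$ and every $V\ge V_0(k,\beta,\varepsilon)$, some head of the form (3) on $\mathbb H^k$, with no biases and with data generated by it, has*
$$d_\varepsilon(P)\ge c_{k,\beta}\,\frac{\log^2V}{\varepsilon}.$$

This covers the plane when $\beta<1/2$, and $\mathbb H^4$ when $\beta=1$. Together with Theorem 2(a), it determines the worst case.

**Corollary 5 (Linear Dimension of Hyperbolic Heads).** *Fix $\beta$, $\varepsilon$ and $k>2\beta+1$. For all large $V$, the maximum of $d_\varepsilon(P)$ over heads (3) on $\mathbb H^k$, with data generated by them, lies between $c_{k,\beta}\log^2V/\varepsilon$ and $C\log^2V/\varepsilon$.*

## 5 Hierarchical Orthogonality Is Dimension-Optimal

We now apply the same standard to the linear hierarchy. Write $\pi(w)=\pi(\mathcal Y(w))$, $\iota(w)=\log(1/\pi(w))$ and $H_\pi=\max_y\iota(y)$. Let $u^-$ be the parent of $u$. With orthonormal vectors $e_u$, define
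$$z_{\rm root}=0,\qquad z_u=z_{u^-}+\sqrt{\iota(u)-\iota(u^-)}\;e_u .$$
Then $z_w^\top z_v=\iota(w\wedge v)$. In particular, $z_w\perp z_v-z_w$ whenever $v$ lies below $w$, which is hierarchical orthogonality. Every token of $\mathcal Y(w)$ has the same inner product $\|z_w\|^2=\iota(w)$ with $z_w$. A token drawn from $\pi$ has mean inner product at most one.

**Theorem 6 (Dimension of Hierarchical Concepts).** *Fix a hierarchy, a base distribution $\pi$, and $s\ge1$.*

*(a) For every $s$-concept head and any data,*
$$d_\varepsilon(P)\le \frac{Cs\,H_\pi\big(H_\pi+\varepsilon^{-1}\log(4/\varepsilon)\big)}{\varepsilon}.$$
*The loss guarantee holds in expectation for the unembedding $\gamma(y)=(\Pi z_y,\log\pi(y))$, where $\Pi$ is a standard Gaussian matrix.*

*(b) Suppose $K$ attributes of equal probability partition the vocabulary, with $\log(K/s)\ge63$ and $\varepsilon\ge\sqrt{s/K}$. Then some $s$-concept head, with data generated by it, has*
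$$d_\varepsilon(P)\ge\frac{s\log^2(K/s)}{640\,\varepsilon}.$$

For uniform $\pi$ we may take $K=V$. For fixed $\varepsilon$, $s\le\sqrt V$ and large $V$, the worst case is then $\Theta(s\log^2V/\varepsilon)$ for *every* hierarchy. Up to a constant factor, the internal nodes cost nothing beyond the leaves.

## 6 Discussion and Related Work

For distance-based output layers, the advantage of hyperbolic space is real but bounded. At fixed curvature and temperature, it is worth at most order $\log^2V/\varepsilon$ linear dimensions, and sometimes that many.

**Related Work.** The closest predecessor of Theorem 2 is Okuno, Kim and Shimodaira (2019). They show that inner products with biases approximate conditionally positive definite similarities, including negative hyperbolic distance, on compact sets as the dimension grows. Theorem 2 removes the dependence on the domain and gives the optimal order for cross-entropy. Its proof uses random features (Rahimi and Recht, 2007) and half-space coordinates, which Benjamini and Makarychev (2009) used for dimension reduction within hyperbolic space. Bansal and Benton (2021) observed that Euclidean embeddings of moderate dimension match hyperbolic ones on WordNet.

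Other criteria give other answers. Rawal and Vishwanath (2026) prove an exponential separation for learning with bounded Euclidean embeddings of fixed dimension under Lipschitz control. You et al. (2025) recover ancestor relations with a margin in dimension of order depth times the logarithm of the number of nodes. Gokhale et al. (2026) show that three dimensions suffice for trees when only signs matter. Garg, Kleinberg and Peng (2026) bound the dimension needed to read sparse features with linear probes.

The softmax bottleneck was introduced as an exact rank constraint by Yang et al. (2018). Zucchet, Lee and Linderman (2026) show that dimension $2s$ suffices for uniform distributions on $s$ tokens. Theorem 6(b) shows that a dense background multiplies this by order $\log^2(V/s)/\varepsilon$.

Theorem 3 is an entropic relative of the Welch bound, and $L$ is the lautum information of Palomar and Verdú (2008) when $Q$ generates the data. Its proof borrows two ideas. Lemma 8 is a form of the entropy-efficient decompositions of Eldan (2020), proved here without stochastic localization. Superposing independent contexts adapts the encoding argument of Larsen and Nelson (2017). The vectors $z_w$ are a weighted version of the Pythagorean tree embeddings of Reif et al. (2019).

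**Implications and Future Work.** Our results concern what an output layer can express. They do not show that a transformer can compute the required context vectors or that training finds them, and the vectors in Theorem 2 can have very large norms. Hyperbolic models may therefore still have advantages in conditioning or optimization. The constants are not tuned to practical widths. Theorem 6 shows that hierarchical orthogonality attains the optimal order, but not that it is the only geometry that does.

The worst case for $k\le2\beta+1$ remains open. We also do not treat heads based on hyperbolic hyperplanes, squared distances, or products of hyperbolic spaces.

## A Proofs

We use four standard facts.

- **(F1)** On a finite Euclidean set, $e^{-t\|p-q\|^2}$ is positive semidefinite for $t>0$, and $\|p-q\|^{2\alpha}$ is a squared Euclidean distance for $0<\alpha\le1$ (Schoenberg, 1938).
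- **(F2)** Hyperbolic distance is conditionally negative definite (Faraut and Harzallah, 1974). Hence $e^{-t\,\mathrm{dist}}$ is a Gram matrix of unit vectors for every $t>0$.
- **(F3)** Let $\nu$ be the centered average of $m$ independent copies of a variable $T$ with $\mathbb Ee^{|T|/K}\le2$. Then $\mathbb E\nu^2\le C_0K^2/m$ and $\mathbb P(|\nu|\ge uK)\le2e^{-c_0m\min(u,u^2)}$. If $K\le c_0m$, then $\mathbb Ee^{\pm\nu}\le e^{C_0K^2/m}$. Here $c_0,C_0$ are absolute (Vershynin, 2018, §§2.7–2.8).
- **(F4)** Let $\|u\|\|v\|\le B$ with $B\ge1$, and let $\Pi$ be standard Gaussian with $m\ge CB^2/\varepsilon$ rows. By (F3), $\nu=(\Pi u)^\top(\Pi v)/m-u^\top v$ is centered and satisfies $\mathbb Ee^{\pm\nu}\le e^\varepsilon$.

We also use the following identity. If $Q_x(y)\propto P_x(y)e^{g(y)}$, then
$$\log\frac{P_x(y)}{Q_x(y)}=-g(y)+\log\sum_{y'}P_x(y')e^{g(y')}. \tag{4}$$

### A.1 Proof of Proposition 1

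In the upper half-space model, points $(p,t)$ and $(p',t')$ at distance $\delta$ satisfy $2tt'\cosh\delta=\|p-p'\|^2+t^2+t'^2$. By (F2), $e^{-\delta}=\phi^\top\phi'$ for unit vectors attached to the points. Therefore
$$tt'e^{\delta}=\|p-p'\|^2+\tfrac12\|t\phi-t'\phi'\|^2+\tfrac12t^2+\tfrac12t'^2 .$$
The right side is the squared distance between the context vector $(p,\,t\phi/\sqrt2,\,t/\sqrt2,\,0)$ and the token vector $(p',\,t'\phi'/\sqrt2,\,0,\,t'/\sqrt2)$. Raise both sides to the power $-\beta$, and absorb $t$ in the normalization and $t'$ in the bias.

For a tree head, absorb the temperature in the edge lengths and choose a root. Fix an exponent $\beta$. Assign to an edge from depth $r$ to depth $r'$ a vector of squared length $(e^{-2r/\beta}-e^{-2r'/\beta})/2$, with all these vectors orthogonal. Give each context and each token one further private edge with $r'=\infty$. Summing along paths from the root gives
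$$\|p_x-q_y\|^{-2\beta}=e^{2\,\mathrm{depth}(x\wedge y)}.$$
This equals $e^{-\mathrm{dist}(x,y)}$ up to a factor depending on $x$ and a factor depending on $y$. ∎

### A.2 Proof of Theorem 2(a)

**Lemma 7 (A Rank-Six Estimator).** *Let $0<\theta\le1/2$, and suppose that $\sigma(x,y)=\theta\log\|p_x-q_y\|^2+a_x+b_y$ is at least $1$ for all $x,y$. There are a constant $c_\theta$ and a random matrix $T$ of rank at most six such that, entrywise,*
$$0\le\mathbb ET-\sigma-c_\theta\le\theta\exp(-e^{1/\theta}),\qquad \mathbb E\exp\big(|T|/(8e^{\sigma})\big)\le2 .$$

*Proof.* For $\tau\in\mathbb R$, let $\mathsf K_\tau(p,q)=\exp(-e^{-\tau/\theta}\|p-q\|^2)$ on the finite set of all the points. Let $E$ be a standard exponential variable. With $\rho=\|p-q\|^2>0$,
$$1-\mathsf K_\tau(p,q)=\mathbb P\big(\tau\le\theta\log(\rho/E)\big),\qquad\text{so}\qquad \int e^\tau\big(1-\mathsf K_\tau(p,q)\big)d\tau=\Gamma(1-\theta)\rho^\theta. \tag{5}$$
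Let $\chi_\tau(p)$ be column $p$ of $(\mathsf K_\tau/2)^{1/2}$ minus the column of a fixed base point. Then $\|\chi_\tau(p)-\chi_\tau(q)\|^2=1-\mathsf K_\tau(p,q)$.

Draw a standard Cauchy variable $\xi$ and an independent vector $B$ of two-sided real Brownian motions. Define
$$Z(p)=\int e^{(1+i\xi)\tau/2}\chi_\tau(p)^\top dB_\tau,\qquad T(x,y)=\mathrm{Re}\Big[e^{(1+i\xi)(a_x+b_y)}\big(Z(p_x)-Z(q_y)\big)^2\Big].$$
The integral exists by (5). Expanding the square shows that the bracket has complex rank at most three. Hence $T$ has real rank at most six.

*Tails.* Given $\xi$, the variable $U=e^{a_x+b_y}|Z(p_x)-Z(q_y)|^2$ is a nonnegative combination of two squared standard Gaussians. By (5), its mean is $\Gamma(1-\theta)e^\sigma\le2e^\sigma$. Convexity gives $\mathbb Ee^{U/(8e^\sigma)}\le\sqrt2$, and $|T|\le U$.

*Mean.* The Cauchy characteristic function gives $\mathbb Ee^{(1+i\xi)u}=e^{u-|u|}$. Put $W(u)=\int_{-\infty}^ue^{v-|v|}dv$. By the Itô isometry, and by Fubini's theorem as justified by (5),
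$$\mathbb ET=\int W'(\tau+a_x+b_y)\big(1-\mathsf K_\tau(p_x,q_y)\big)d\tau=\mathbb E\,W(\sigma-\theta\log E).$$
Now $W(u)=u+\frac12$ for $u\ge0$, and $W(u)=\frac12e^{2u}$ for $u<0$. Thus $0\le W(u)-u-\frac12\le\max(-u,0)$. Take $c_\theta=\frac12-\theta\,\mathbb E\log E$. Since $\sigma\ge1$, the bias lies between zero and
$$\mathbb E(\theta\log E-1)_+=\int_1^\infty\exp(-e^{v/\theta})\,dv\le\theta\exp(-e^{1/\theta}).\qquad∎$$

*Proof of Theorem 2(a).* Let $D=-\log P_x(y)\ge0$, $\theta=\beta/H_\beta\le1/2$ and $\sigma=1+D/H_\beta$. This $\sigma$ has the form required by Lemma 7. Let $\bar T$ be the average of $m$ independent copies of $T$. Then
$$-H_\beta\bar T=-D+\text{const}-\zeta+\nu ,$$
where $\zeta$ is deterministic and $\nu$ is centered. The choice of $H_\beta$ gives $0\le\zeta\le\beta\exp(-e^{H_\beta/\beta})\le\varepsilon/3$. Fact (F3) applies to $\nu(x,y)$ with $K=K(x,y)=8H_\beta e^{\sigma(x,y)}$.

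Next we estimate $K^2$ in low rank. It is a row factor times a column factor times $\|p_x-q_y\|^{4\theta}$, and the last term is a squared Euclidean distance by (F1). Projecting that distance with a Gaussian matrix of $m$ rows gives a matrix $N$ of rank at most $m+2$, with each entry distributed as $K^2\chi^2_m/m$.

Let $\mathcal G_x$ be the event that $|\nu(x,y)|\le K$ and $N(x,y)\ge K^2/2$ for all $y$. By (F3), it fails with probability at most $p=4Ve^{-cm}$. Put $A=\max\{2C_0,2/c_0\}$. Give context $x$ the logits
$$-H_\beta\bar T-AN/m$$
on $\mathcal G_x$, and zero logits otherwise. This defines a linear head $Q$ of dimension at most $7m+2$.

On $\mathcal G_x$, identity (4) holds with $g=\nu-\zeta-AN/m$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal G_x}e^{g(y)}\big]\le1\quad\text{for every }y .$$
If $K\le c_0m$, the left side is at most $\exp(C_0K^2/m-AK^2/(2m))\le1$. If $K>c_0m$, then on $\mathcal G_x$ we have $g\le K-AK^2/(2m)\le0$. This proves the claim.

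By the claim and $\log t\le t-1$, the last term of (4), restricted to $\mathcal G_x$, has expectation at most $p$. Since $\nu$ is centered,
$$-\mathbb E[\mathbf 1_{\mathcal G_x}\nu]=\mathbb E[\mathbf 1_{\mathcal G_x^c}\nu]\le p+C_0K^2/m .$$
Off $\mathcal G_x$, we have $\log(P_x(y)/Q_x(y))\le\log V$. Altogether, for every $(x,y)$,
$$\mathbb E\log\frac{P_x(y)}{Q_x(y)}\le(2+\log V)p+\frac\varepsilon3+\frac{(A+C_0)K(x,y)^2}{m}.$$
By (1), the average of $K^2$ over the data is at most $64e^4H_\beta^2$. Take $m=\lceil CH_\beta^2/\varepsilon\rceil$. Since $H_\beta\ge\max\{2,\log V\}$, the first and third terms then average to at most $\varepsilon/3$ each. So some realization has $\mathcal L(Q)\le\mathcal L(P)+\varepsilon$.

For tree heads, choose the exponent $\beta=\varepsilon$ in Proposition 1. ∎

### A.3 Proof of Theorem 2(b)

Let $R_0=8H^2/\varepsilon$. If $\beta\le2R_0$, part (a) gives $d_\varepsilon(P)\le C(H/\varepsilon)^5$. Otherwise set
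$$N=\lfloor\beta/(2R_0)\rfloor,\qquad n=2N,\qquad R=\beta/n\in[R_0,2R_0].$$
Write $\delta=\mathrm{dist}(x,y)$ and $D=-\log P_x(y)=\beta(\delta-r)$, where $r=r_x+r_y$ collects the normalization and the bias. Then $r\le\delta$, and $t:=\beta\max(-r,0)$ is at most $D$.

**Step 1: an approximation of $D$.** Let $S(z)=\sum_{j=0}^{N-1}e^{-jz}$ and $F(r)=2e^{-r}S(2r)$. Then $F(u)\sinh u=1-e^{-nu}$. Define
$$\Phi=\beta F(r)(\cosh\delta-\cosh r)+R\,(e^{-nr}-e^{-n\delta}).$$
Writing both differences as integrals gives
$$\Phi-D=\beta\int_r^\delta\big(F(r)-F(u)\big)\sinh u\,du .$$
For $u\in[r,\delta]$ we have
$$0\le F(r)-F(u)\le(e^{D/R}-1)F(u),\qquad|F(u)\sinh u|\le e^{D/R}. \tag{6}$$
The integrand can be negative only for $u\in[r,0]$, and there (6) holds with $t$ in place of $D$. Hence
$$-\frac{t^2}Re^{2t/R}\le\Phi-D\le\frac{D^2}Re^{2D/R}.$$

**Step 2: reducing the rank of $F(r)$.** Let $m$ be even. Split the indices $1\le j<N$ into dyadic blocks $[a,2a)$. In each block, expand $e^{-jz}$ in $j$ about $3a/2$ to degree $m-1$. The remainder has absolute value at most
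$$E_a(z)=\frac{(az/2)^m}{m!}\big(e^{-az}+e^{-2az}\big).$$
Replace each such $e^{-jz}$ by its Taylor polynomial plus $E_a(z)$. The resulting function $\tilde S$ satisfies $0\le\tilde S-S\le2\sum_aaE_a$.

Note that $(az/2)^m/m!\le(2/3)^me^{3a|z|/4}$. For $z\ge0$, use $\sum_aae^{-az/4}\le C\min(N,1/z)\le C'S(z)$. For $z<0$, use $\sum_aa\le2N\le2S(z)$. We find that $\tilde F(r)=2e^{-r}\tilde S(2r)$ obeys
$$0\le\tilde F(r)-F(r)\le\alpha\, e^{3t/R}F(r),\qquad\alpha=C(2/3)^m .$$
Choose $m=O(\log(H/\varepsilon))$ so that $\alpha\le\varepsilon/(2H)$.

The function $\tilde F$ is a sum of $O(\log(2+\beta))$ terms, each an exponential times a polynomial of degree at most $m$. So the matrix $\tilde F(r_x+r_y)$ has rank $O(m\log(2+\beta))$.

Let $\tilde\Phi$ be $\Phi$ with $\tilde F$ in place of $F$. By (6),
$$-\alpha te^{5t/R}\le\tilde\Phi-\Phi\le\alpha De^{5D/R}.$$
Our choices of $R$ and $\alpha$ give $(v^2/R+\alpha v)e^{5v/R}\le\varepsilon e^{v/H}$ for all $v\ge0$. Therefore $\Psi=\tilde\Phi+\varepsilon e^{-\beta r/H}$ satisfies
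$$D\le\Psi\le D+2\varepsilon e^{D/H}. \tag{7}$$

**Step 3: the linear head.** The matrix $\cosh\delta$ has rank at most $k+1$, because it is a Lorentz inner product. Each exponential of $r$ has rank one. So, apart from the term $-Re^{-n\delta}$, the matrix $\Psi$ has rank $O(km\log(2+\beta))$.

By (F2) and (F4), that term can be replaced by a random matrix of rank $O(R^2/\varepsilon)=O(H^4/\varepsilon^3)$, with centered error $\nu$ satisfying $\mathbb Ee^{\pm\nu}\le e^\varepsilon$. Use the negative of the resulting matrix as logits. By (4), (7), Jensen's inequality and (1), the expected excess loss is at most
$$2\varepsilon\,\mathbb Ee^{D/H}+\varepsilon\le(2e+1)\varepsilon .$$
Rescaling $\varepsilon$ completes the proof. ∎

### A.4 Proof of Theorem 3

**Lemma 8 (A Coupling of Low Information).** *Let $p$ be a distribution on a finite set, and let $u,v$ be $\mathbb R^d$-valued functions with mean zero under $p$. Put $\tau=\mathbb E_p[u^\top v]$. There is a pair $(\omega,\omega')$, each with law $p$, such that*
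$$\mathbb E\big[u(\omega)^\top v(\omega')\big]-I(\omega;\omega')\ge\tfrac34\tau-d\log2 .$$

*Proof.* For a distribution $q$ on the support of $p$, let $M(q)=(\mathbb E_qu)^\top(\mathbb E_qv)$. For $t>0$, define
$$\Psi(t)=\max\sum_i\alpha_i\big[tM(q_i)-\mathrm{KL}(q_i\|p)\big],$$
where the maximum is over finite mixtures $p=\sum_i\alpha_iq_i$ with positive weights. It is attained, because the graph of a continuous function on a simplex has a compact convex hull. The function $\Psi$ is convex, and the trivial mixture shows that $\Psi\ge0$.

Let $q$ be a component of an optimal mixture. Take $\phi$ with $\mathbb E_q\phi=0$ and $\mathbb E_q\phi^2=1$. For small $\eta$, split $q$ evenly into $q(1+\eta\phi)$ and $q(1-\eta\phi)$. This changes its bracket by
$$\eta^2\big[t\,\mathbb E_q[\phi u]^\top\mathbb E_q[\phi v]-\tfrac12\big]+O(\eta^4).$$
Optimality therefore gives $\mathbb E_q[\phi u]^\top\mathbb E_q[\phi v]\le1/(2t)$. Sum this over an orthonormal basis of the span, in $L^2(q)$, of the coordinates of $u-\mathbb E_qu$. The basis has at most $d$ elements, so
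$$\mathbb E_q[u^\top v]-M(q)\le\frac d{2t}.$$
Averaging over components gives $\sum_i\alpha_iM(q_i)\ge\tau-d/(2t)$. The left side is a subgradient of $\Psi$ at $t$. Hence
$$\Psi(1)\ge\int_{1/4}^1\Big(\tau-\frac d{2t}\Big)dt=\tfrac34\tau-d\log2 .$$
Finally, take an optimal mixture at $t=1$. Draw $i$ with probability $\alpha_i$, and draw $\omega,\omega'$ independently from $q_i$. Then $\mathbb E[u(\omega)^\top v(\omega')]=\sum_i\alpha_iM(q_i)$, and $I(\omega;\omega')\le I(\omega;i)=\sum_i\alpha_i\mathrm{KL}(q_i\|p)$. ∎

*Proof of Theorem 3.* On the support of $\pi$, write
$$f(x,y):=\log\frac{Q_x(y)}{\pi(y)}=u_x^\top v_y+a_x+b'_y,\qquad\mathbb Eu_X=\mathbb Ev_Y=0 .$$
The mean of $f$ under the product of the marginals is $\mathbb Ea_X+\mathbb Eb'_Y=-L$. Hence $\mathbb E[u_X^\top v_Y]=G+L$.

Let $\omega$ consist of $n$ independent copies $(X_i,Y_i)$ of the data. Apply Lemma 8 to $u(\omega)=\sum_iu_{X_i}$ and $v(\omega)=\sum_jv_{Y_j}$, for which $\tau=n(G+L)$. Let $\mathbf Y'=(Y'_1,\dots,Y'_n)$ be the tokens of $\omega'$. Then
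$$\mathbb E\big[u(\omega)^\top v(\omega')\big]=n^2L+\sum_i\mathbb E\sum_jf(X_i,Y'_j).$$
The law of $\mathbf Y'$ is $\pi^{\otimes n}$, and $\mathbb E_\pi e^{f(x,\cdot)}\le1$ for each $x$. The Gibbs variational inequality, applied conditionally on $X_i$, gives
$$\mathbb E\sum_jf(X_i,Y'_j)\le I(X_i;\mathbf Y').$$
Since the $X_i$ are independent, $\sum_iI(X_i;\mathbf Y')\le I(\omega;\omega')$. Lemma 8 now yields
$$\tfrac34n(G+L)-d\log2\le n^2L\qquad\text{for every }n\ge1 .$$
If $L=0$, let $n\to\infty$. Otherwise take $n=\max\{1,\lceil\sqrt{d\log2/L}\,\rceil\}$. This gives
$$G+L\le\tfrac83\sqrt{dL\log2}+\tfrac43L\le\sqrt{5dL}+\tfrac43L.\qquad∎$$

### A.5 Proof of Theorem 4

The following lemma serves both lower bounds. Let $\psi(t)=e^t-1-t$. This function is convex and nonnegative, and $|t|\le1+\psi(t)$.

**Lemma 9 (Peaks over a Background).** *Let $(X,Y_1,\dots,Y_s)$ be random, with $Y_1,\dots,Y_s$ independent of one another and each of positive law $\pi$. Let $J_x$ be the average of their conditional laws given $X=x$. Write $\mathbb E_0$ and $\mathbb E_1$ for averages over $X$ with $y\sim\pi$ and $y\sim J_X$, respectively.*

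*Suppose that $P_x\ge\kappa\pi$ and $P_x\ge\kappa J_x$ for all $x$, where $0<\kappa\le1$. Suppose also that*
$$\log\frac{P_x(y)}{\pi(y)}=r(x,y)+M(x,y)+a_x,\qquad\operatorname{rank}M\le d_0,$$
*where $\mathbb E_0\psi(r/2)\le\varepsilon$ and $\mathbb E_1r\ge h\ge21(1+\varepsilon/\kappa)$. Then, for contexts distributed as $X$ and data generated by $P$,*
$$d_\varepsilon(P)+d_0\ge\frac{\kappa sh^2}{320\,\varepsilon}.$$

*Proof.* Let $Q$ be a linear head of dimension $d$ with excess loss at most $\varepsilon$. Put $g=\log(Q/P)$ and $\eta=\varepsilon/\kappa$. Since $\mathrm{KL}(P_x\|Q_x)=\mathbb E_{P_x}\psi(g)$, both $\mathbb E_0\psi(g)$ and $\mathbb E_1\psi(g)$ are at most $\eta$.

The matrix $f=(g+r)/4$ has rank at most $d+d_0$, up to row and column terms. By convexity,
$$\mathbb E_0\psi(f)\le\tfrac14\mathbb E_0\psi(g)+\tfrac12\mathbb E_0\psi(r/2)\le\eta .$$
Using $|t|\le1+\psi(t)$, we obtain $\mathbb E_1f-\mathbb E_0f\ge h/4-\frac54(1+\eta)$.

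Apply Theorem 3 on the vocabulary $\mathcal Y^s$, with data $(X,(Y_1,\dots,Y_s))$, to the head proportional to $\prod_j\pi(y_j)e^{f(x,y_j)}$. Its dimension is at most $d+d_0$. It has $G+L=s(\mathbb E_1f-\mathbb E_0f)$, and $\log t\le t-1$ gives $L\le s\,\mathbb E_0\psi(f)\le s\eta$. Hence
$$\sqrt{5(d+d_0)\eta/s}\ \ge\ \frac h4-\frac{31}{12}(1+\eta)\ \ge\ \frac h8.\qquad∎$$

*Proof of Theorem 4.* Let $m=k-1>2\beta$ and $n=\lceil V^{1/m}\rceil$. Choose $V$ distinct points $p_y$ of the grid $\{1/n,\dots,1\}^m$. For all $x$ and $u>0$,
$$\tfrac1V\,\#\{y\ne x:\|p_x-p_y\|\le u\}\le(6u)^m. \tag{8}$$
Indeed, the set is empty if $u<1/n$, and otherwise has at most $(3un)^m$ elements. It follows that, for nonnegative decreasing $\phi$,
$$\frac1V\sum_{y\ne x}\phi(\|p_x-p_y\|)\le m6^m\int_0^{\sqrt m}\phi(u)u^{m-1}du. \tag{9}$$

Place token $y$ at $(p_y,t)$ in the upper half-space, with $t=V^{-1/(2\beta)}$. Let the contexts be these same points, drawn uniformly, and let $\pi$ be uniform. With $\Delta=\|p_x-p_y\|$, we have $\sinh(\mathrm{dist}/2)=\Delta/(2t)$. So $e^{\mathrm{dist}/2}=\tilde\Delta/t$, where
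$$\tilde\Delta=\Delta/2+\sqrt{t^2+\Delta^2/4}\in[\max(\Delta,t),\,\Delta+t].$$
The head without biases is therefore
$$P_x(y)=\frac{\pi(y)\tilde\Delta^{-2\beta}}{Z_x},\qquad Z_x=1+\frac1V\sum_{y\ne x}\tilde\Delta^{-2\beta}.$$
Since $2\beta<m$, inequality (9) bounds $Z_x$ in terms of $k$ and $\beta$. Also $\tilde\Delta\le\sqrt m+1$ and $P_x(x)=1/Z_x$. So there is $\kappa=\kappa(k,\beta)>0$ with $P_x\ge\kappa\pi$ and $P_x(x)\ge\kappa$. We will apply Lemma 9 with $s=1$ and $Y_1=X$.

Fix $\delta\in(0,1/3)$ and a $\delta$-net of $[0,1]^m$, of size $d_0$. Let $\hat p_y$ be a net point within $\delta$ of $p_y$. The matrix
$$M(x,y)=-2\beta\log\big(\|p_x-\hat p_y\|+2\delta\big)$$
has at most $d_0$ distinct columns. The remainder in Lemma 9 is
$$r(x,y)=2\beta\log\frac{\|p_x-\hat p_y\|+2\delta}{\tilde\Delta}.$$
The numerator lies in $[\Delta+\delta,\Delta+3\delta]$. Once $V$ is so large that $t\le\delta$, we have $r\ge0$ everywhere. Off the diagonal, $r\le2\beta\log(1+3\delta/\Delta)$. On the diagonal, $\log V+2\beta\log\delta\le r\le\log V$. By (9),
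$$\mathbb E_0\psi(r/2)\le V^{-1/2}+m6^m\int_0^{\sqrt m}\big[(1+3\delta/u)^\beta-1\big]u^{m-1}du .$$
The integral tends to zero with $\delta$, by dominated convergence. Choose $\delta=\delta(k,\beta,\varepsilon)$ so that the second term is at most $\varepsilon/2$. This fixes $d_0$ independently of $V$.

For large $V$, Lemma 9 now applies with $h=\frac12\log V$. It gives $d_\varepsilon(P)\ge\kappa\log^2V/(1280\varepsilon)-d_0$, which is eventually at least $\kappa\log^2V/(2560\varepsilon)$. ∎

### A.6 Proof of Theorem 6

**(a)** For a function $F$ on the nodes, define
$$\mathcal E(F)=\sum_{u\ne\rm root}\frac{(F(u)-F(u^-))^2}{\iota(u)-\iota(u^-)},$$
with $0/0=0$. If this is finite, then $F(y)=F(\mathrm{root})+v^\top z_y$ for some $v$ with $\|v\|^2=\mathcal E(F)$.

Let $\delta=\varepsilon/4$. Let $\phi$ be the continuous function with $\phi(0)=0$, slope $1+1/\delta$ on $[0,\delta\log(1/\delta)]$, and slope $2$ afterwards. For each attribute $w$, put
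$$F_w(u)=-\phi\big(\iota(w)-\iota(w\wedge u)\big).$$
This function vanishes on $\mathcal Y(w)$, and it changes only along the path from the root to $w$. By Cauchy–Schwarz,
$$\mathcal E(F_w)\le\int_0^{\iota(w)}\phi'(t)^2dt\le4H_\pi+4\delta^{-1}\log(1/\delta)=:\mathcal E_0 .$$
The tokens outside $\mathcal Y(w)$ with $\iota(w)-\iota(w\wedge y)\le t$ have total mass at most $\pi(w)(e^t-1)$. Therefore
$$\sum_y\pi(y)e^{F_w(y)}\le\pi(w)\Big(1+\int_0^\infty e^{t-\phi(t)}dt\Big)\le(1+2\delta)\pi(w). \tag{10}$$

Fix a context. Write the exponential in (2) as $\prod_i\big(1+(e^{\alpha_i}-1)\mathbf 1_{\mathcal Y(w_i)}\big)$ and expand. Any two of the sets are nested or disjoint, so
$$P_x=\pi\sum_{i=0}^sc_i\mathbf 1_{\mathcal Y(w_i)},\qquad w_0=\mathrm{root},\quad c_i\ge0,\quad\sum_ic_i\pi(w_i)=1 .$$
Let $F=\log\sum_ic_ie^{F_{w_i}}$. Then $\pi e^F\ge P_x$, and (10) gives $\sum_y\pi(y)e^{F(y)}\le1+2\delta$. Across any edge, the change in $F$ is at most the largest change in an $F_{w_i}$, in absolute value. Since $F_{\rm root}=0$, we get $\mathcal E(F)\le s\mathcal E_0$.

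Let $v$ be the vector representing $F$. Let $\Pi$ have $m=\lceil Cs\mathcal E_0H_\pi/\varepsilon\rceil$ rows, and set $\lambda(x)=(\Pi v/m,\,1)$. Then $Q_x\propto\pi e^{F+\nu}$. Since $\|z_y\|^2\le H_\pi$, fact (F4) shows that each $\nu(y)$ is centered with $\mathbb Ee^{\nu(y)}\le e^{\varepsilon/2}$. By Jensen's inequality, for every $(x,y)$,
$$\mathbb E\log\frac{P_x(y)}{Q_x(y)}\le\log(1+2\delta)+\frac\varepsilon2\le\varepsilon .$$
Averaging over the data proves (a).

**(b)** Let $X=(w_1,\dots,w_s)$ consist of independent uniform draws from the $K$ attributes. Given $X$, draw the $Y_j$ independently from $\pi(\cdot\mid\mathcal Y(w_j))$. Unconditionally, the $Y_j$ are independent with law $\pi$. Put $P_x=\frac12\pi+\frac12J_x$. This is an $s$-concept head, because distinct attributes in the partition are disjoint.

Let $N(x,y)$ count the indices $j$ with $y\in\mathcal Y(w_j)$. In Lemma 9, take $\kappa=1/2$, $M=0$ and $r=\log(1+NK/s)$. Since $N$ is an integer and $\mathbb E_0N=s/K$,
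$$\mathbb E_0\psi(r/2)\le\mathbb E_0\sqrt{NK/s}\le\sqrt{K/s}\;\mathbb E_0N=\sqrt{s/K}\le\varepsilon .$$
Also $\mathbb E_1r\ge\log(K/s)\ge63\ge21(1+2\varepsilon)$. Lemma 9 with $h=\log(K/s)$ gives the stated bound. ∎
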